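# What Argument Splitting Decides in Constrained Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Argument Splitting procedure for flat Constrained Assumption-Based Argumentation (CABA) terminates, it replaces the ground arguments by a finite graph. We determine, for every finite graph, what it decides about the existence of stable extensions, credulous admissible and stable acceptance, and sceptical stable acceptance. Either the answer can be read off the graph, or the general existence problem for finitely presented frameworks reduces to the task or to its complement. This holds over every effective constraint theory that is closed under negation and has at least two elements. The hard cases are undecidable if the domain is infinite, and $\Sigma^1_1$- or $\Pi^1_1$-complete over linear arithmetic. For every graph without a stable extension, existence stays undecidable for one-variable rules over linear rational arithmetic. In particular, it is undecidable for a single rule. To prove this, we show that it is undecidable whether a Cayley digraph of $\mathbb Z^2$ with a finite connection set has a kernel.

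## 1 Introduction

Constrained Assumption-Based Argumentation (CABA), due to De Angelis, Fioravanti, Meo, Pettorossi, Proietti and Toni [9], adds variables and constraints to ABA [7], so that one argument can stand for infinitely many ground ones. Its main computational tool is *Argument Splitting*. This procedure cuts arguments into disjoint pieces until every attack between pieces reaches all instances of its target. If it terminates on a finite input, it leaves a finite digraph, which we call the *split graph*. Each admissible or stable extension of that graph yields one of the framework [9, Theorem 7.10].

The question left open in [9] is when a finite split exists. We ask what has been gained once it does: *which facts about a framework does its split graph determine?* The following example shows that some are lost.

**Example 1.1.** A tax office audits a firm in every year that follows a year without an audit. Over the integers, this is the rule

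$$\mathit{audit}(X)\leftarrow \mathit{no\_audit}(X-1),$$

where $\mathit{no\_audit}(X)$ is an assumption with contrary $\mathit{audit}(X)$. The argument built from the rule fully attacks itself, so there is nothing to split. The split graph is a loop and has no stable extension. Yet the framework has two: audit in the even years, or in the odd years. Both are finite sets of constrained arguments, using constraints such as $X=Z+Z$.

Thus the method of [9, Sect. 7.2] is sound but can miss extensions. One might hope to recover them by further analysis, at least when the split graph is simple. We show that, over an infinite domain, no algorithm can do so for any graph that leaves the answer open.

*Contributions.* We work with flat frameworks over constraint theories that are effective, closed under negation, and have at least two elements (Sect. 3).

(1) We identify what a split graph transfers to its framework (Sect. 4).

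(2) We prove a dichotomy for every fixed split graph (Sect. 5). Stable existence, credulous admissible and stable acceptance, and sceptical stable acceptance each have a constant answer, or are at least as hard, up to complement, as stable existence for all finitely presented frameworks. Over linear arithmetic we obtain the exact complexity.

(3) For every graph without a stable extension, we show that existence is $\Pi^0_1$-complete for one-variable rules over linear rational arithmetic (Sect. 6). For the loop, a rule $ca(X)\leftarrow X>0,\,a(q_1X),\dots,a(q_kX)$ suffices, with $k$ and the rationals $q_i$ as input. The key step is the undecidability of kernel existence in Cayley digraphs of $\mathbb Z^2$.

All proofs are in the Appendix.

## 2 Related work

Stable existence is $\Sigma^1_1$-complete for computable abstract frameworks and $\Pi^0_1$-complete for computably finitary ones, as shown by Andrews and San Mauro (see [1]). Stable models of predicate logic programs behave similarly [19]. We reach both levels under much stronger restrictions: the rules are non-recursive, splitting terminates, and its outcome is prescribed in advance.

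A split graph is a quotient by a bisimulation that follows attacks backwards. Grossi [15] studies bisimulation in argumentation, and Proposition 4.2(2) is essentially the known invariance of grounded semantics. Clustering [2, 22] also forms quotients, but of finite frameworks and with a modified semantics. The splitting of [8] is an unrelated decomposition technique.

Undecidability is known for one binary Horn clause with function symbols [11], and for universal sentences of linear arithmetic with one unary predicate [17]. The latter may be arbitrary Boolean combinations, whereas our single rule has one conjunctive body.

Larsson and Wästlund [18] prove that equality of the kernels of two translation-invariant games on $\mathbb N^d$ is undecidable, with $d$ unbounded. Their games terminate, so a kernel always exists, and their computations start at the boundary. Our digraphs are two-dimensional and have no boundary. By contrast, tiling by translates of one finite set is decidable in $\mathbb Z^2$ [6], although undecidable in $\mathbb Z^3$ [10]. We know of no earlier undecidability result for kernel existence in Cayley digraphs of $\mathbb Z^2$.

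Our proofs borrow several devices. The first reduction adapts the usual translation of satisfiability [12], takes powers in the spirit of [4], and disables moves by sending them out of the domain, as in [18]. Coding by Sidon sets inside Cayley graphs is classical [3].

## 3 Background

*Abstract argumentation* [13]. In a digraph $H$, we read $g\to h$ as "$g$ attacks $h$". Loops are allowed, and $H$ also denotes the set of nodes. For $E\subseteq H$, let $E^+$ be the set of nodes attacked by $E$, and let $E^\circ=H\setminus E^+$. Then $E$ is:

- *conflict-free* if $E\subseteq E^\circ$;
- *admissible* if it is conflict-free and $E\subseteq E^{\circ\circ}$;
- *complete* if it is conflict-free and $E=E^{\circ\circ}$;
- *stable* if $E=E^\circ$, that is, if $E$ is a kernel of the reversed digraph.

The *grounded extension* $E_0$ is the least complete one. For complete $E$, put $\mathit{Und}(E)=E^\circ\setminus E$. Each node of $\mathit{Und}(E)$ has an attacker in $\mathit{Und}(E)$ and none in $E$. A finite digraph without odd directed cycles has a stable extension [21].

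*Theories of constraints.* Fix a theory $\mathcal{CT}$ with equality over a domain $D$. We assume that elements of $D$ are named by ground terms, and we identify ground terms with their values. Throughout, we also assume that:

- $D$ has two distinct elements $0$ and $1$;
- $\mathcal{CT}$ is *closed under negation* [9]: the negation of a constraint is equivalent to a finite disjunction of mutually exclusive constraints;
- $\mathcal{CT}$ is *effective*: its syntax and these disjunctions are computable, and consistency of finite sets of constraints is decidable.

Linear integer and rational arithmetic (LIA and LRA) qualify. In LRA, terms $qX$ with rational $q$ abbreviate linear equations.

*CABA* [9]. A flat framework consists of rules whose bodies may contain constraints, assumptions that head no rule, and a contrary for each assumption. A *constrained argument* $C\cup A\vdash s$ derives the claim $s$ from assumptions $A$ and consistent constraints $C$. Its ground instances come from the valuations satisfying $C$, and are identified if they have the same assumptions and claim. A ground argument attacks another if its claim is the contrary of an assumption of the latter. Extensions are those of the resulting digraph.

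By [9, Theorem 6.6], $\alpha$ *fully* (*partially*) *attacks* $\beta$ iff every (some) ground instance of $\beta$ is attacked by a ground instance of $\alpha$.

A *presentation* of a framework is a finite set $\Delta$ of constrained arguments whose instances are all the ground arguments. It is *split* if distinct members share no instance and every partial attack between members is full. The possible outputs of Argument Splitting on presentations are the split presentations. We write $\mathrm{STB}(\mathcal{CT})$ for the problem: given any presentation, does the framework have a stable extension?

*Tilings.* Whether a finite set of Wang tiles can tile $\mathbb Z^2$, or equivalently $\mathbb N^2$, is $\Pi^0_1$-complete [5]. Some set tiles $\mathbb Z^2$ but has no computable tiling [20]. Whether a set tiles $\mathbb N^2$ with a given tile occurring infinitely often in the first column is $\Sigma^1_1$-complete [16].

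## 4 Split Graphs

Call a member of a split presentation *idle* if it has the form $C\cup\{a\}\vdash a$ and attacks nothing. After deleting the instances of idle members, the admissible and stable extensions are exactly the restrictions of the original ones. We therefore disregard these instances.

**Definition 4.1.** Let $\Delta$ be a split presentation of $F$. Its *split graph* $H$ has the non-idle members of $\Delta$ as nodes and the full attacks as arcs. The map $\pi$ sends each ground argument to the node of which it is an instance. We call $\Delta$ *exact* if $\pi(A)$ is conflict-free for every admissible extension $A$ of $F$.

The next result collects what the graph transfers. By Point (3), exactness means that splitting misses no stable extension and no credulously accepted argument.

**Proposition 4.2.** *Let $E_0$ be the grounded extension of $H$.*

1. *If $E$ is admissible (stable) in $H$, then $\pi^{-1}(E)$ is admissible (stable) in $F$.*
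2. *No admissible extension of $F$ meets $\pi^{-1}(E_0^+)$, and every stable one contains $\pi^{-1}(E_0)$.*
3. *If $\Delta$ is exact, then $\pi$ maps admissible extensions to admissible extensions, and every stable extension of $F$ is $\pi^{-1}(E)$ for a stable $E$.*
4. *If $E_0$ is stable, then $\Delta$ is exact.*

### 4.1 Frameworks with a Prescribed Split Graph

From now on, $H$ is an arbitrary non-empty finite digraph.

**Definition 4.3.** A *plain framework over $H$* has, for each node $h$, assumptions $a_h(\mathsf X)$ with contraries $ca_h(\mathsf X)$, and the single rule

$$ca_h(\mathsf X)\leftarrow C(\mathsf X),\ \{a_g(\mathsf t)\mid g\to h,\ \mathsf t\in\Theta_{gh}\}.$$

Here $C$ is a finite consistent set of constraints, the same for all $h$. Each $\Theta_{gh}$ is a finite set of tuples of terms in $\mathsf X$ and further variables $\mathsf Y$, and it contains a tuple $\mathsf t$ such that $C(\mathsf X)$ implies $C(\mathsf t)$.

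A ground tuple $x$ is *legal* if it satisfies $C$. For legal $x$ and any $y$, we write $\alpha_h(x,y)$ for the corresponding ground argument with claim $ca_h(x)$.

A *solution* is a family of sets $P_x\subseteq H$, empty for illegal $x$, such that for legal $x$:

$$h\in P_x\iff\text{for some } y:\ \ g\notin P_{\mathsf t(x,y)}\text{ for all } g\to h \text{ and } \mathsf t\in\Theta_{gh}.\tag{1}$$

**Proposition 4.4.** *Let $F$ be a plain framework over $H$.*

1. *At most one splitting step per node turns the most general arguments of $F$ into a split presentation with split graph $H$.*
2. *The claims $ca_h(x)$ of a stable extension define a solution. Conversely, given a solution, the arguments $\alpha_h(x,y)$ such that $y$ is a witness in (1) form a stable extension.*

We always equip a plain framework with the presentation of Point (1).

## 5 Reasoning with a Fixed Split Graph

Our first theorem hides an arbitrary framework behind an arbitrary split graph.

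**Theorem 5.1.** *From $H$ and a presentation of a framework $F_0$, one can compute a plain framework $F$ over $H$, with the same constraint theory, such that:*

1. *if $F_0$ has a stable extension, then $F$ has one that contains an instance of every node outside $E_0^+$ and omits an instance of every node outside $E_0$;*
2. *if $F_0$ has no stable extension, then the presentation of $F$ is exact.*

The arity of the predicates of $F$ depends on the input. The difficulty lies in Point (2). An admissible extension may spread its defences over different nodes of $H$, so that no node carries a whole extension of $F_0$. We force it to answer $|H|$ challenges at once, and a diagonal argument then finds a node that answers every challenge.

Now fix $H$, a node $h$, and a semantics $\sigma\in\{\text{admissible},\text{stable}\}$. The input of each task below is a split presentation with split graph $H$. Complexity bounds are relative to this promise.

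| Task | Always yes if | Always no if |
|---|---|---|
| **Ex**: is there a stable extension? | $H$ has one | — |
| **Cred**$_\sigma$: is some instance of $h$ in some $\sigma$ extension? | $h$ is in a $\sigma$ extension of $H$ | $h\in E_0^+$ |
| **Scept**: is every instance of $h$ in every stable extension? | $h\in E_0$ | a stable extension of $H$ omits $h$ |
| **Exact**: is the presentation exact? | $E_0$ is stable | — |

**Theorem 5.2.** *In the cases listed, the task has the stated constant answer. In every other case, $\mathrm{STB}(\mathcal{CT})$ many-one reduces to the task (for Ex and Cred$_\sigma$) or to its complement (for Scept and Exact), using plain frameworks only.*

**Corollary 5.3.** *If $D$ is infinite, all unlisted cases are undecidable. Over LIA and LRA, they are $\Sigma^1_1$-complete for Ex and Cred$_\sigma$, and $\Pi^1_1$-complete for Scept and Exact.*

**Example 5.4.** Let $H$ have nodes $u,v,h$, where $u$ and $v$ attack each other and both attack $h$. This graph has no odd cycle, and its stable extensions are $\{u\}$ and $\{v\}$. No admissible set contains $h$, and $E_0=\emptyset$. Hence, for LRA frameworks with this split graph, it is $\Sigma^1_1$-complete whether some instance of $h$ is credulously accepted.

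## 6 Rules with One Variable

The frameworks of Theorem 5.1 store control information in long tuples of variables. For the existence problem, undecidability survives with one variable.

For finite $S\subseteq\mathbb Z^2\setminus\{0\}$, let $\mathit{Cay}(S)$ be the digraph on $\mathbb Z^2$ in which $x+s$ attacks $x$ for all $s\in S$. Thus $K$ is stable iff

$$x\in K\iff (x+S)\cap K=\emptyset\qquad\text{for all }x\in\mathbb Z^2.$$

**Theorem 6.1.** *From a set $\tau$ of Wang tiles one can compute a non-empty finite $S\subseteq\mathbb Z^2\setminus\{0\}$ such that $\mathit{Cay}(S)$ has a stable extension iff $\tau$ tiles $\mathbb Z^2$. Every stable extension computes a tiling.*

Conflict-freeness forbids differences between points of $K$. The obstacle is that each forbidden difference also creates attacks, which could make a sparse, meaningless set stable. However, forbidding $\pm s$ needs only one of $s,-s$ in $S$. We choose between them as in a Paley tournament. The resulting attacks can never cover a long gap, which forces $K$ to be a perturbed grid.

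**Theorem 6.2.** *Over LRA, the existence of a stable extension is $\Pi^0_1$-complete for each of the following classes:*

1. *frameworks with the single rule $ca(X)\leftarrow X>0,\,a(q_1X),\dots,a(q_kX)$, where $k\geq1$, the $q_i$ are positive rationals, and $ca(X)$ is the contrary of $a(X)$;*
2. *plain frameworks over $H$ with unary predicates and $X$ as the only variable, for any fixed $H$ without a stable extension.*

*Each class contains a framework that has stable extensions but no decidable one. In particular, none of them is given by finitely many constrained arguments.*

Variables are counted here before rules are put in the normalised form of [9].

## 7 Conclusions

For the tasks of Section 5, a split graph determines what follows from its own extensions and from its grounded extension, and nothing more. Over an infinite domain, every remaining case is undecidable. Decidable classes beyond the listed cases must therefore restrict the rules themselves, since termination of splitting and the shape of its output do not suffice.

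We have not determined whether one variable suffices for all the hard acceptance cases of Theorem 5.2. It would also be interesting to know for which fixed $k$ the single-rule problem of Theorem 6.2 is decidable.

## Appendix: Proofs

### Proof of Proposition 4.2

The map $\pi$ is onto and preserves attacks. Moreover, if $g\to\pi(\beta)$, then some instance of $g$ attacks $\beta$.

(1) This is [9, Theorem 7.10].

(2) Put $G_0=\emptyset$ and $G_{i+1}=G_i^{\circ\circ}$, so that $E_0=\bigcup_i G_i$. For admissible $A$, we show by induction that $\pi(A)\cap G_i^+=\emptyset$. This is clear for $i=0$. If $\beta\in A$ and $\pi(\beta)\in G_{i+1}^+$, then some $\alpha$ with $\pi(\alpha)\in G_{i+1}$ attacks $\beta$. Some $\gamma\in A$ attacks $\alpha$, and then $\pi(\gamma)\in G_i^+$, a contradiction.

All attackers of $\pi^{-1}(E_0)$ lie in $\pi^{-1}(E_0^+)$. So a stable extension does not attack $\pi^{-1}(E_0)$, and hence contains it.

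(3) Let $A$ be admissible, $\beta\in A$ and $g\to\pi(\beta)$. An instance of $g$ attacks $\beta$ and is attacked by $A$, so $g\in\pi(A)^+$. Thus $\pi(A)$ is admissible. If $A$ is stable and $\beta\notin A$, then $\pi(\beta)\in\pi(A)^+$, and so $\pi(\beta)\notin\pi(A)$. Hence $A=\pi^{-1}(\pi(A))$ and $\pi(A)$ is stable.

(4) By (2), $\pi(A)\subseteq E_0$ for every admissible $A$. □

### Proof of Proposition 4.4

(1) Up to renaming, the most general arguments are one argument $\alpha_h$ per rule and the arguments $\{a_h(\mathsf X)\}\vdash a_h(\mathsf X)$. Their claims have distinct predicates, so they share no instance. By the condition on $\Theta_{gh}$, $\alpha_g$ fully attacks $\alpha_h$ if $g\to h$. Otherwise it does not attack $\alpha_h$ at all.

Split $\{a_h(\mathsf X)\}\vdash a_h(\mathsf X)$ into its restriction to $C$ and its restrictions to mutually exclusive consistent conjunctions covering $\neg C$. These exist by closure under negation. The first piece is fully attacked by $\alpha_h$, the others are unattacked, and all are idle.

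(2) A set $A$ is stable iff it consists of the arguments it does not attack. If $P$ records the claims of $A$, then $\alpha_h(x,y)$ is unattacked by $A$ iff $y$ is a witness in (1). This gives the first assertion. Conversely, for a solution $P$, the set of arguments with witnesses has exactly the claims recorded by $P$, and is therefore stable. □

### Proof of Theorem 5.1

*Step (1): coding $F_0$.* Code a ground instance of a member of the presentation by a $0/1$ tag naming that member, followed by the values of all its variables, padded to a common length. Let $V\neq\emptyset$ be the set of codes. Write $u\leadsto v$ if the argument coded by $u$ attacks the one coded by $v$. Both $V$ and $\leadsto$ are defined by finite disjunctions of conjunctions of constraints.

Codes of the same argument have the same attackers, so a stable set contains all or none of them. Hence $(V,\leadsto)$ has a stable extension iff $F_0$ does. Say that $u$ *covers* $v$ if $u=v$ or $u\leadsto v$.

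Let $n=|H|$. Define a digraph $T$ with a *root* $\rho$, a *vote* $[\mathbf u]$ for each $\mathbf u\in V^n$, and a *demand* $\langle\mathbf v\rangle$ for each $\mathbf v\in V^n$. Its arcs, written $\Rightarrow$, are:

- $[\mathbf u]\Rightarrow[\mathbf w]$ if $u_i\leadsto w_j$ or $w_j\leadsto u_i$ for some $i,j$;
- $[\mathbf u]\Rightarrow\langle\mathbf v\rangle$ if $u_i$ covers $v_i$ for every $i$;
- $\langle\mathbf v\rangle\Rightarrow\rho$ for every $\mathbf v$.

Using tags again, code the vertices of $T$ by tuples of one length. Then $\Rightarrow$ is defined by a disjunction of consistent conjunctions $C_1(\mathsf U,\mathsf W),\dots,C_J(\mathsf U,\mathsf W)$. By search, find a ground tuple $b_j$ satisfying $C_j$ for each $j$.

*Step (2): the framework $F$.* Let $\mathsf X=(X_0,X_1,X_2,\mathsf U,\mathsf W,\mathsf Z_1,\dots,\mathsf Z_J)$, and let $\mathsf Y$ be as long as $\mathsf U$. The set $C$ consists of $X_0=1$ and all $C_j(\mathsf Z_j)$. Define

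$$\begin{aligned}
\mathit{hit}^{\,z}(w)&=(z,1,0,\rho,w,b_1,\dots,b_J),\\
\mathit{test}^{\,z}(u,w)&=(z,0,1,u,w,b_1,\dots,b_J),\\
\mathit{ok}_j^{\,z}(u,w)&=(z,0,0,\rho,\rho,b_1,\dots,b_{j-1},(u,w),b_{j+1},\dots,b_J).
\end{aligned}$$

We omit the superscript when it is $1$. For every arc of $H$, take

$$\Theta_{gh}=\Theta=\{\mathit{hit}(\rho),\ \mathit{hit}^{X_1}(\mathsf Y),\ \mathit{test}^{X_1}(\mathsf Y,\mathsf W)\}\cup\{\mathit{ok}_j^{X_2}(\mathsf U,\mathsf W)\mid j\le J\}.$$

This is a plain framework, since $\mathit{hit}(\rho)$ is legal. Call the legal values of $\Theta$ at $(x,y)$ the *sources* of $(x,y)$. The tuple $\mathit{hit}(\rho)$ is always a source. The further sources are:

- for $(\mathit{hit}(w),u)$: the tuples $\mathit{hit}(u)$ and $\mathit{test}(u,w)$;
- for $(\mathit{test}(u,w),y)$: the tuples $\mathit{ok}_j(u,w)$ such that $C_j(u,w)$ holds;
- for $(\mathit{ok}_j(u,w),y)$: none.

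Legal tuples not of these three forms are never sources. Call them *spare*.

*Step (3): proof of Point (1).* Let $K$ be stable in $(V,\leadsto)$. Then $K^*=\{\rho\}\cup\{[\mathbf u]\mid\mathbf u\in K^n\}$ is stable in $T$. Indeed, it is conflict-free and attacks every demand. A vote with a component outside $K$ is attacked by $[(k,\dots,k)]$, where $k\in K$ attacks that component.

Let $\Lambda$ contain:

- all legal tuples $\mathit{ok}_j(u,w)$;
- all $\mathit{test}(u,w)$ with $u\not\Rightarrow w$;
- all $\mathit{hit}(w)$ such that $K^*$ attacks $w$;
- all spare $x$ such that, for some $y$, no source of $(x,y)$ is among the preceding tuples.

Then $\mathit{hit}(\rho)\notin\Lambda$ and $\Lambda\neq\emptyset$. We claim that a legal $x$ is in $\Lambda$ iff some $(x,y)$ has no source in $\Lambda$. For $x=\mathit{hit}(w)$, the latter condition says that $u\Rightarrow w$ for some $u$ not attacked by $K^*$, that is, for some $u\in K^*$. The other cases are immediate.

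Put $P_x=E_0^\circ$ for $x\in\Lambda$, and $P_x=E_0$ for all other legal $x$. We check (1).

- If $h\in E_0$, its attackers lie in $E_0^+$, so both sides hold.
- If $h\in E_0^+$, it has an attacker in $P_{\mathit{hit}(\rho)}$, so both sides fail.
- If $h\in\mathit{Und}(E_0)$, it has an attacker in $\mathit{Und}(E_0)$ and none in $E_0$, so (1) is the claim above.

Proposition 4.4 gives the required extension.

*Step (4): an inexact extension.* Suppose that $A$ is admissible and $\pi(A)$ is not conflict-free. To prove Point (2), we construct a stable extension of $(V,\leadsto)$.

Let $N\neq\emptyset$ be the set of nodes of $\pi(A)$ that attack a node of $\pi(A)$. Say that $h$ *holds at* $(x,y)$ if $h\in N$ and $\alpha_h(x,y)\in A$. Say that $h$ *holds at* $x$ if this is so for some $y$.

(a) *No node holds at $\mathit{hit}(\rho)$.* This tuple is a source of every pair, so such a node would give a conflict in $A$.

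(b) *Let $\alpha_h(x,y)\in A$, let $g\in N$ attack $h$, and let $x'$ be a source of $(x,y)$. For every $y'$, some attacker of $g$ holds at a source of $(x',y')$.* Indeed, $\alpha_g(x',y')$ attacks $A$, so it is attacked by an instance in $A$ of some node $f$. As $f$ attacks $g\in\pi(A)$, we have $f\in N$.

In particular, every node of $N$ has an attacker in $N$. By (a) and (b), if a node holds at $(x,y)$, then no source $x'$ of $(x,y)$ can have $\mathit{hit}(\rho)$ as the only source of a pair $(x',y')$. Taking $x'=\mathit{ok}_j(u,w)$ and $x'=\mathit{test}(u,w)$, respectively, we obtain:

(c) *If $u\Rightarrow w$, no node holds at $\mathit{test}(u,w)$.*

(d) *If a node holds at $(\mathit{hit}(w),u)$, then $u\Rightarrow w$.*

Now apply (b) to $(x',y')=(\mathit{hit}(w),u)$, and exclude two of its sources by (a) and (c):

(e) *Let $\alpha_h(x,y)\in A$, let $g\in N$ attack $h$, and let $\mathit{hit}(w)$ be a source of $(x,y)$. If $u\Rightarrow w$, then some attacker of $g$ holds at $\mathit{hit}(u)$.*

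*Step (5): decoding.* Say that $f$ *backs* a vote $u$ if $f$ holds at $(\mathit{hit}(w),u)$ for some $w$. Let $L_f\subseteq V$ consist of all components of the votes backed by $f$.

First, *every $g\in N$ has an attacker $f\in N$ such that each element of $V$ is covered by an element of $L_f$.* Suppose not, and list the nodes of $H$ as $f_1,\dots,f_n$. Whenever $f_i\in N$ attacks $g$, choose $v_i$ not covered by $L_{f_i}$. Choose the other $v_i$ arbitrarily. The node $g$ attacks a node of $\pi(A)$, and $\langle\mathbf v\rangle\Rightarrow\rho$. By (e), some attacker $f_i$ of $g$ holds at $\mathit{hit}(\langle\mathbf v\rangle)$. By (d), $f_i$ backs a vote that attacks $\langle\mathbf v\rangle$. The $i$-th component of this vote covers $v_i$, a contradiction.

Second, *if $f\to g$ with $f,g\in N$, there is no attack in either direction between $L_f$ and $L_g$.* Otherwise $f$ backs a vote $u$ and $g$ backs a vote $w$ with $u\Rightarrow w$. The node $g$ holds at a pair with source $\mathit{hit}(w)$. By (e), an attacker of $f$ holds at $\mathit{hit}(u)$. But $f$ holds at a pair with source $\mathit{hit}(u)$, so $A$ has a conflict.

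Applying the first statement twice gives $f\to g$ in $N$ such that both $L_f$ and $L_g$ cover $V$. By the second, $L_f$ attacks no element of $L_g$, so $L_g\subseteq L_f$. By the second again, $L_g$ is conflict-free. Since it covers $V$, it is stable. □

### Proof of Theorem 5.2

The listed cases follow from Proposition 4.2. In an unlisted case, map $F_0$ to the framework $F$ of Theorem 5.1.

Suppose that $F_0$ has a stable extension, and consider the extension given by Theorem 5.1(1). It answers yes to Ex. It answers yes to Cred$_\sigma$, as $h\notin E_0^+$, and no to Scept, as $h\notin E_0$. It answers no to Exact, because its image contains the non-empty set $\mathit{Und}(E_0)$, which is not conflict-free.

Otherwise the presentation of $F$ is exact. By Proposition 4.2(3), Ex, Cred$_\sigma$ and Scept have the same answers as in $H$. In the unlisted cases these are no, no and yes. □

### Proof of Corollary 5.3

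Ex, Cred$_\sigma$ and the complements of Scept and Exact assert the existence of a set of ground arguments with an arithmetical property. So they are in $\Sigma^1_1$. It remains to give lower bounds for $\mathrm{STB}(\mathcal{CT})$.

We use finitely many rules whose bodies contain only constraints and assumptions, so the most general arguments form a presentation. Each assumption predicate $p$ has a fresh contrary $cp$. Stable extensions then correspond to the sets $I$ of ground assumptions such that $a\in I$ iff no ground rule for the contrary of $a$ has true constraints and all its assumptions in $I$. This gives three devices.

- The rules $cp(\mathsf X)\leftarrow p'(\mathsf X)$ and $cp'(\mathsf X)\leftarrow p(\mathsf X)$ guess a relation $p$ with complement $p'$.
- For a fresh assumption $z$, the rule $cz\leftarrow B,z$ forbids every instance of the conjunction $B$.
- For a fresh assumption $m(X)$, the rule $cm(X)\leftarrow B(X,Y)$, together with forbidding $m(X)$, enforces $\forall X\exists Y\,B(X,Y)$.

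Let $D$ be infinite. Guess a relation $s$ with $\forall X\exists Y\,s(X,Y)$, and exactly one tile for each pair in $D^2$. Forbid horizontal mismatches between $(X,Y)$ and $(X',Y)$ when $s(X,X')$, and likewise vertical ones. Any infinite $s$-walk yields a tiling of $\mathbb N^2$. Conversely, a tiling yields a stable extension by identifying the countable set $D$ with $\mathbb N$. So $\mathrm{STB}(\mathcal{CT})$ is undecidable.

Over LIA or LRA, guess a set $\mathit{nat}$. Require it to contain $0$, to contain no other $X<1$, and to satisfy $\mathit{nat}(X)\leftrightarrow\mathit{nat}(X+1)$ for $X\ge0$. Then $\mathit{nat}=\mathbb N$. Guess a tiling of $\mathit{nat}^2$, and for the given tile $t_0$ enforce $\forall X\exists Y\,(Y>X\wedge\mathit{nat}(Y)\wedge t_0(0,Y))$. By [16], $\mathrm{STB}(\mathcal{CT})$ is $\Sigma^1_1$-hard. □

### Proof of Theorem 6.1

Let the tiles also carry their coordinates modulo $3$. This preserves tileability, and distinct cells of any $3\times3$ block of a tiling now have distinct tiles. Number the tiles $1,\dots,m$ and give tile $t$ the *code* $c(t)=4^t$. A sum of at most three codes determines its summands as a multiset. In particular, a non-zero difference $c(t')-c(t)$ determines $(t,t')$.

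Let $\Omega=\{-2,\dots,2\}^2\setminus\{0\}$. For $v\in\Omega$, let $R_v$ be the set of pairs $(t,t')$ of distinct tiles such that, if $v$ is a unit vector, $t$ at a cell $x$ matches $t'$ at $x+v$. Thus $R_{-v}$ is the converse of $R_v$.

By [14], for each $k$, every sufficiently large prime $p\equiv3\pmod4$ has the following property: for any $k$ integers $z$ there is an integer $x$ such that all the differences $x-z$ are non-zero squares modulo $p$. Fix such a prime for $k=30$, and let $M=\max(p,4^m)$. Put

$$W=\{(d,e)\in\mathbb Z^2\setminus\{0\}\ \mid\ |d|\le25M,\ |e|\le2\}.$$

Call the vectors $(10Mv_1+c(t')-c(t),\,v_2)$, for $v\in\Omega$ and $(t,t')\in R_v$, *permitted*. Call the other elements of $W$ *forbidden*. Both sets are closed under negation. Since $|c(t')-c(t)|<M$, a permitted $(d,0)$ has $9M<|d|<11M$ or $19M<|d|<21M$. Define

$$S=\{(d,0)\mid0<|d|\le6M\}\ \cup\ \{(d,e)\text{ forbidden}\mid d\text{ is a square modulo }p\},$$

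where $0$ counts as a square. Every element of $S$ is forbidden. As $-1$ is not a square modulo $p$, every forbidden vector lies in $S$ or in $-S$. Hence a set is conflict-free iff no two of its points differ by a forbidden vector.

(*If part.*) Given a tiling $t$, let $K=\{(10Mi+c(t(i,j)),\,j)\mid i,j\in\mathbb Z\}$. If two points of $K$ differ by an element of $W$, their cells differ by some $v\in\Omega$, so the difference is permitted. Consecutive points in a row are less than $11M$ apart. So every point outside $K$ is within $6M$ of a point of $K$ in its row, and is attacked. Thus $K$ is stable.

(*Only-if part.*) Let $K$ be stable. Points of $K$ in one row are more than $9M$ apart.

*Step (1): there are no long gaps.* Suppose that a row has $14M$ consecutive points outside $K$, and let $J$ be the middle $2M$ of them. The points of $K\cap(J+W)$ lie in five rows, in an interval of length less than $52M$. There are at most six in each row, so at most $30$ in all.

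As $|J|\ge p$, some $x\in J$ makes $x_1-z_1$ a non-zero square modulo $p$ for each such point $z$. Then $z_1-x_1$ is a non-square, so $z-x$ is not in the second part of $S$. It is not in the first part either, since $x$ is more than $6M$ away from every point of $K$ in its row. So $x\notin K$ is unattacked, a contradiction.

Hence $K$ is unbounded in both directions in each row, and consecutive points are at most $14M$ apart. Their difference is permitted, so it lies strictly between $9M$ and $11M$.

*Step (2): $K$ is a perturbed grid.* If points of $K$ in adjacent rows have horizontal distance at most $6M$, that distance is less than $M$, because their difference is permitted. By Step (1), we can therefore choose points $(z(0,j),j)\in K$ with $|z(0,j+1)-z(0,j)|<M$ for all $j$.

Enumerate row $j$ of $K$ increasingly as $(z(i,j),j)$, for $i\in\mathbb Z$. By induction on $|i|$, we have $|z(i,j+1)-z(i,j)|<M$: the inductive hypothesis gives the bound $3M$, which improves to $M$ as above.

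Put $\varphi(i,j)=z(i,j)-10Mi$. This changes by less than $M$ between adjacent cells, and so by less than $4M$ along any $v\in\Omega$. Therefore $(10Mv_1+\varphi(x+v)-\varphi(x),\,v_2)$ lies in $W$. It is a difference of points of $K$, so it is permitted, and by the bound $4M$ it can only be permitted through $v$ itself. Thus, for all $x$ and all $v\in\Omega$,

$$\varphi(x+v)-\varphi(x)=c(t')-c(t)\quad\text{for some }(t,t')\in R_v.\tag{2}$$

*Step (3): local decoding.* Let $Q$ consist of at least three cells of a $3\times3$ block. By (2), $\varphi$ is injective on $Q$. We claim that there is a unique pair $(\varepsilon,b)\in\{\pm1\}\times\mathbb Z$ such that $\varepsilon(\varphi(x)-b)$ is a code for all $x\in Q$.

Fix $x_0\in Q$. For every other $x\in Q$, write uniquely $\varphi(x)-\varphi(x_0)=c(u_x)-c(w_x)$, where $u_x\ne w_x$. For two such cells $x\neq y$, (2) gives

$$c(u_x)+c(w_y)+c(t)=c(w_x)+c(u_y)+c(t')$$

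for some $t,t'$. The two multisets of summands coincide, so $u_x$ or $w_y$ belongs to $\{w_x,u_y\}$. Hence $u_x=u_y$ or $w_x=w_y$, and by injectivity not both.

If $x,y$ shared their $u$ while $x,y'$ shared their $w$, then $y,y'$ would share neither. So exactly one of two cases holds.

- All $w_x$ equal one tile $w$. Then $(1,\ \varphi(x_0)-c(w))$ works.
- All $u_x$ equal one tile $u$. Then $(-1,\ \varphi(x_0)+c(u))$ works.

Conversely, suppose that $\varphi(x)=b+\varepsilon c(t_x)$ on $Q$. If $\varepsilon=1$, then all $w_x=t_{x_0}$, and if $\varepsilon=-1$, then all $u_x=t_{x_0}$. This proves uniqueness.

*Step (4): the tiling.* Neighbouring blocks share six cells, so all blocks have the same $(\varepsilon,b)$. Hence $\varphi(x)=b+\varepsilon c(t(x))$ for a map $t$ on $\mathbb Z^2$.

If $\varepsilon=1$, then (2) gives $(t(x),t(x+v))\in R_v$, so $t$ is a tiling. If $\varepsilon=-1$, it gives $(t(x+v),t(x))\in R_v$, so $x\mapsto t(-x)$ is a tiling. In both cases the tiling is computable from $K$. □

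### Proof of Theorem 6.2

Both classes consist of plain frameworks without the variables $\mathsf Y$. So (1) is a computable family of finite propositional formulas, and by compactness its solvability is in $\Pi^0_1$. For hardness, take $S$ from Theorem 6.1.

*Class (1).* Use the coefficients $2^d3^e$ for $(d,e)\in S$. On each coset of the multiplicative group generated by $2$ and $3$ in $\mathbb Q_{>0}$, condition (1) is the stability condition for $\mathit{Cay}(S)$. So a solution exists iff $\tau$ tiles the plane.

*Class (2).* We run the same simulation along an odd cycle of $H$, and use the negative numbers to silence the other attackers of that cycle. All cycles below are simple and directed.

*Step (1): choosing the cycle.* Let $E$ be complete. A stable extension of the subgraph induced on $\mathit{Und}(E)$, added to $E$, would be stable in $H$. So by [21], $\mathit{Und}(E)$ contains an odd cycle.

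Choose a complete $E^*$ for which the set of odd cycles inside $\mathit{Und}(E^*)$ is inclusion-minimal. Let $Z=(h_0\to\dots\to h_{\ell-1}\to h_0)$ be one of these cycles. Let $Y_1,\dots,Y_r$ be the odd cycles of $H$ that are not inside $\mathit{Und}(E^*)$. By minimality:

$(*)$ If $E$ is complete and no $Y_i$ is inside $\mathit{Und}(E)$, then $Z$ is inside $\mathit{Und}(E)$.

*Step (2): the framework.* For $s=(d,e)\in S$, put $q_s=(2^d3^e)^\kappa$. Choose the integer $\kappa\ge1$ so large that no $5^{1-\ell}q_s$ lies in $(1/2,2)$. Put $p_i=-7-2^{-i}$ for $0\le i\le r$. The set $\Theta_{gh}$ contains:

- the constant $p_0=-8$ and the term $f(X)=-12-X/3$, for every arc;
- the term $m_i(X)=2p_i-X$, if $g\to h$ is an arc of $Y_i$;
- the term $5X$, if $g\to h$ is $h_{j-1}\to h_j$ with $1\le j<\ell$;
- the terms $5^{1-\ell}q_sX$ for $s\in S$, if $g\to h$ is $h_{\ell-1}\to h_0$.

Terms of the last two kinds are *scalings*. Call $p_0,\dots,p_r$ and $p^*=f(p_0)$ *special*. Call a number *deleted* if it is not special and is the value of one of these terms at a special point. The set $C$ consists of $X>-12$, $X\neq-9$, $X\neq0$, and $X\neq d$ for each deleted $d$. As $p_0$ is legal, this is a plain framework.

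Let $I=(-12,-9)$ and $O=(-9,0)$, so that $p^*\in I$ and all $p_i\in[-8,-7)\subseteq O$. Direct computation gives the following.

(i) $f(O)=I$ and $f(I)=(-9,-8)$. Each $m_i$ and each scaling maps $I$ into $(-6,0)$ or below $-12$. So non-constant terms send $I$ to illegal points or to non-special points of $O$.

(ii) $m_i(p_k)\in(-9,-6)$, and this point is special only if $k=i$, because $2\cdot2^{-i}=2^{-k}+2^{-l}$ forces $k=l=i$. Scalings send $p_k$ into $[-4,0)$ or below $-12$.

(iii) $f$ and all $m_i$ send positive numbers below $-12$.

By (i) and (ii), the only legal values of non-constant terms at special points are $f(p_0)=p^*$ and $m_i(p_i)=p_i$. Also, all deleted numbers are negative, and those in $I$ are $f(p_1),\dots,f(p_r)$.

Write $E=P_{p_0}$. At special and positive points, condition (1) now reads:

(A) $P_{p^*}=E^\circ$ and $E=(E\cup P_{p^*})^\circ$.

(B) For $i\ge1$: $h\in P_{p_i}$ iff $h\in E^\circ$ and, in case $h$ is on $Y_i$, its predecessor on $Y_i$ is not in $P_{p_i}$.

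(C) For $x>0$: $h\in P_x$ iff $h\in E^\circ$ and, in case $h$ is on $Z$ with predecessor $g$, we have $g\notin P_{\lambda x}$ for every scaling $\lambda X\in\Theta_{gh}$.

Suppose that $Z$ is inside $E^\circ$. Then (C) gives $h_j\in P_x\iff h_{j-1}\notin P_{5x}$ for $1\le j<\ell$. As $\ell-1$ is even, it follows that $h_{\ell-1}\in P_x\iff h_0\in P_{5^{\ell-1}x}$. The remaining condition on $Z$ becomes

$$h_0\in P_x\iff h_0\notin P_{q_sx}\ \text{ for all }s\in S.\tag{3}$$

As in Class (1), with $2^\kappa$ and $3^\kappa$ in place of $2$ and $3$, (3) is solvable iff $\tau$ tiles the plane.

*Step (3): a solution gives a tiling.* By (A), $E\subseteq E^\circ$ and $E=E^{\circ\circ}$, so $E$ is complete. If some $Y_i$ were inside $\mathit{Und}(E)$, then by (B) membership in $P_{p_i}$ would alternate around an odd cycle, which is impossible. By $(*)$, $Z$ is inside $\mathit{Und}(E)$. So (3) holds and $\tau$ tiles the plane.

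*Step (4): a tiling gives a solution.* Take $E=E^*$. Put $P_x=E^\circ$ for legal $x\in I$. Put $P_x=E$ for $x=p_0$ and for legal non-special $x\in O$. Then (A) holds.

Each $Y_i$ contains a node of $E\cup E^+$. Predecessors of nodes of $E$ are in $E^+$, so $Y_i$ contains a node of $E^+$. That node is excluded from $P_{p_i}$ regardless of its predecessor, so going around the cycle from it solves (B). Solve (C) using a solution of (3). All the sets $P_x$ are now subsets of $E^\circ$. Two kinds of legal points remain to be checked.

- Let $x\in I$. By (i), every term leads to a subset of $E$, and the constant $p_0$ leads to $E$ on every arc. So (1) requires $P_x=E^\circ$, as chosen.
- Let $x\in O$ be non-special. Since $f$ is injective, $f(x)$ is a legal point of $I$. So $f$ leads to $E^\circ$ on every arc, and all other terms lead to subsets of $E^\circ$. Hence (1) requires $P_x=E^{\circ\circ}=E$, as chosen.

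This completes the reduction for Class (2).

Finally, in either class a stable extension computes a stable extension of $\mathit{Cay}(S)$, and hence a tiling. The tile set of [20] therefore gives a framework that has stable extensions but no decidable one. The ground instances of finitely many constrained arguments over LRA form a decidable set, so no such finite set is a stable extension of this framework. □
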